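# Coherent Interpretive Efficiency: The Minimax Price of Exact Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpretive efficiency scores a representation by the share of label information it retains. Its axioms require that post-processing never raise the score, at any sample size. We ask what this requirement costs when the score is computed from data. Over all distributions it cannot be met: no measurable estimator is consistent and obeys data processing, even in expectation. Over $s$-Hölder densities in dimension $d$ it can be met, and we find the exact price. The minimax error for a single channel rises from $N^{-1/2}+N^{-4s/(4s+d)}$ to $N^{-1/2}+N^{-s/(s+d)}$, as if the smoothness had been divided by four. We also determine the rate for every output alphabet size. The lower bounds cover estimators that see both the raw data and the encoder.

## 1 Introduction

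We study whether the usefulness of a representation can be estimated without breaking the rules that define it. Katende [1] asks the efficiency of a channel $\varphi$ to be bounded, Blackwell-monotone, stable under post-processing and invariant under reparameterization for each sample size $N$. It must also converge as $N\to\infty$. The estimation theory in [1] recommends cross-fitting and bias correction, and estimates above one are treated there as a matter of calibration. This leaves open whether an accurate estimator can satisfy the axioms at all.

Practical estimators of mutual information are known to fail tests of data processing and invariance [2, 3]. The closest theoretical results concern unbiased estimation on finite alphabets [4, 5]. Kong [5] shows that a polynomial dependence measure obeying data processing must vanish when the processed variable has more values than the other variable. That obstruction applies to statistics of the processed sample. An auditor who holds the raw data and the channel escapes it by passing an estimated distribution through the channel.

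Such plug-in rules have known limitations. No density estimator is both rate-optimal and efficient for all bounded linear functionals [6], and kernel plug-ins for entropy cannot beat $N^{-s/(s+d)}$ [7]. Higher-order bias corrections attain $N^{-1/2}+N^{-4s/(4s+d)}$ for smooth integral functionals [8, 9, 10]. A monotone estimator need not be a plug-in, however, and monotonicity in a Euclidean argument can be imposed without increasing the error [11]. One might therefore hope to correct the bias first and restore the axioms afterwards. We show that this is impossible.

The paper has three parts. First, we prove that the axioms are incompatible with distribution-free consistency. Second, we determine the minimax rates under smoothness, with and without the axioms. Third, we bound from below the violation that any faster estimator must commit. The main tool is a coupling of two estimation problems that share one sample and whose channels are ordered by post-processing.

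### 1.1 Setup and Axioms

Let $(X,Y)\sim P$ on $\mathcal X\times\{-1,1\}$, where $\mathcal X=[0,1]^d$, and let $D$ consist of $N$ independent copies. A *channel* $\varphi$ is a Markov kernel from $\mathcal X$ to a standard Borel space, and $Z$ denotes its output. Borel maps are a special case.

Fix a continuous function $\psi$ on $[-1,1]$ that is $C^4$ with $\psi''>0$ on $(-1,1)$.

**Definition 1 (Population efficiency).** Set
$$
S_P(\varphi)=\mathbb E\,\psi\big(\mathbb E[Y\mid Z]\big)-\psi(\mathbb EY),
\qquad
E_P(\varphi)=\frac{S_P(\varphi)}{S_P(\mathrm{id})}.
$$

For $\psi(\mu)=\frac{1+\mu}2\log(1+\mu)+\frac{1-\mu}2\log(1-\mu)$, the efficiency is $I(Z;Y)/I(X;Y)$. For $\psi(\mu)=\mu^2$, it is the retained fraction of Fisher information about the class proportion. These correspond to the two kinds of score analyzed in [1].

**Definition 2 (Coherent estimator).** An *estimator* assigns to each channel a Borel function $D\mapsto\widehat E(\varphi;D)\in[0,1]$. It may use the raw sample and the full description of $\varphi$. It is *coherent* if
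$$
\widehat E(T\circ\varphi;D)\le\widehat E(\varphi;D)
$$
for every sample $D$, channel $\varphi$ and Markov kernel $T$.

Coherence is the content of axioms (a)–(d) of [1], applied to the computed score. Invariance follows by applying the inequality to a bijection and to its inverse. We read axiom (e) as convergence in probability to $E_P(\varphi)$ for each fixed $P$ and $\varphi$.

## 2 Theoretical Framework and Main Results

We first treat arbitrary distributions and then smooth ones. Each theorem is followed by a sketch, and the appendices contain the complete proofs.

**Assumption 1 (Regularity for Theorems 2 and 3).** Fix $s>0$. The model $\mathcal P_s$ consists of the laws $P(X\in dx,\,Y=y)=f_y(x)\,dx$ such that

- (R1) $\|f_\pm\|_{C^s}\le B$, where $C^s$ is the Hölder norm;
- (R2) $f_\pm\ge1/10$;
- (R3) $S_P(\mathrm{id})\ge\iota$.

Here $B$ is sufficiently large and $\iota>0$ is sufficiently small in terms of $(s,d,\psi)$. Constants, including those in $\asymp$, depend only on $(s,d,\psi,B,\iota)$.

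### 2.1 Compatibility of the Axioms

Call an estimator *measurable* if $(\omega,D)\mapsto\widehat E(\varphi_\omega;D)$ is Borel whenever $(\omega,x)\mapsto\varphi_\omega(x)$ is a Borel map and $\omega$ ranges over a standard Borel space.

**Theorem 1 (No distribution-free solution).** Suppose that a measurable estimator satisfies
$$
\mathbb E_P\widehat E(T\circ\varphi;D)\le\mathbb E_P\widehat E(\varphi;D)
$$
for all $N$, all $P$ and all Borel maps $\varphi,T$. Then there are a law $P$ and a Borel map $\varphi$ for which $\widehat E(\varphi;D)$ does not converge in probability to $E_P(\varphi)$. One can take $Y$ to be a fair sign determined by $X$, with $\varphi(X)$ either equal to $Y$ or independent of $Y$.

*Sketch.* Encode $Y$ repeatedly in alphabets of growing size. Pairing symbols with opposite labels destroys the information, while pairing symbols with equal labels preserves it. A finite sample cannot distinguish the two pairings on the large alphabets. ∎

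**Remark 1.** Each requirement can be met separately. Evaluating the efficiency at the empirical law is coherent. Doing so after quantizing along refining, generating partitions with $o(N)$ cells is consistent, by martingale convergence.

### 2.2 Minimax Rates in $N$

Let $\Phi_r$ be the set of channels with outputs in $\{1,\dots,r\}$, and let $\Phi_\infty$ contain all channels. Define
$$
\mathcal R_r(\widehat E)=\sup_{P\in\mathcal P_s}\ \sup_{\varphi\in\Phi_r}\ \mathbb E_P\big|\widehat E(\varphi;D)-E_P(\varphi)\big|.
$$
The supremum over channels is outside the expectation, so accuracy is required for only one channel at a time. Put
$$
\rho_N=N^{-1/2}+N^{-4s/(4s+d)},
\qquad
\varepsilon_{N,r}=\min\big\{r/N,\ N^{-s/(s+d)}\big\}.
$$

**Theorem 2 (The price of coherence).** For all large $N$, uniformly in $2\le r\le\infty$,
$$
\inf_{\widehat E}\mathcal R_r(\widehat E)\asymp\rho_N,
\qquad
\inf_{\widehat E\ \mathrm{coherent}}\mathcal R_r(\widehat E)\asymp\rho_N+\varepsilon_{N,r}.
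$$
In particular, the coherent rate over all channels is $N^{-1/2}+N^{-s/(s+d)}$. Root-$N$ accuracy over all channels is possible exactly when $s\ge d/4$ without the axioms, and exactly when $s\ge d$ with them. The rates are the same if $X$ is known to be uniform.

*Sketch.* The unconstrained rate follows from the classical third-order expansion [9, 10], which we make uniform in $\varphi$. The coherent upper bound uses a plug-in score, evaluated at the empirical law or at an undersmoothed density estimate. The main step is the matching lower bound, which is Theorem 3. ∎

### 2.3 Accuracy and Violations of Data Processing

The lower bound uses only finitely many deterministic channels. Take the finest dyadic grid on $\mathcal X$ whose mesh is at least $N^{-4}$. Let $\mathcal H$ be the set of maps $\mathcal X\to\{1,\dots,\min(r,N)\}$ that are constant on its cells. These are decision trees of depth $O(\log N)$. Define the largest violation
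$$
V(D)=\max_{\varphi\in\mathcal H,\ T}\big[\widehat E(T\circ\varphi;D)-\widehat E(\varphi;D)\big]\ge0,
$$
where $T$ ranges over maps of the output alphabet into itself.

**Theorem 3 (Accuracy forces violations).** There are constants $c,C_0>0$ such that, whenever $\varepsilon_{N,r}\ge C_0N^{-1/2}$, every estimator satisfies
$$
2\sup_{P,\ \varphi\in\mathcal H}\mathbb E_P\big|\widehat E(\varphi;D)-E_P(\varphi)\big|+\sup_P\mathbb E_PV(D)\ \ge\ c\,\varepsilon_{N,r}.
$$
Both suprema may be restricted to laws in $\mathcal P_s$ under which $X$ is uniform.

*Sketch.* Perturb the regression function by $\pm\delta$ on $k$ cells, with $\delta=\gamma k/N$ and $\gamma$ small. Build a channel that has one output per cell, with posterior means spread over an interval. Merge outputs with nearby means, letting the data shift each output slightly before it is assigned to a group.

A shift of order $\delta\sqrt{N/k}$ makes the merged channel look like one chosen in advance to align with the perturbation. This alignment gains information of order $\delta$. The merging loses only the square of the shift, which is $\gamma\delta$. An accurate estimator must therefore rank the merged channel above its parent. Smoothness permits the construction when $k/N\lesssim k^{-s/d}$. ∎

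The same construction applies to large alphabets without any smoothness.

**Corollary 1 (Large alphabets).** Suppose $\min(r,N)\ge C_0\sqrt N$. Consider real-valued estimators of $I(\varphi(X);Y)$ that never increase under deterministic post-processing. Their minimax expected absolute error, over all laws and all $r$-valued maps, is of order $\min(1,r/N)$. The empirical plug-in attains it.

Without the constraint, entropy estimators give error $O\big(r/(N\log r)+\log r/\sqrt N\big)$ for $N\gtrsim r/\log r$ [12, 13]. Exact data processing therefore rules out estimation from $o(r)$ samples.

**Remark 2 (Smooth encoders and linear post-maps).** Let $\alpha:\mathcal X\to[0,1]$ be smooth, vanish near the cell boundaries, and equal one outside a set of volume $\eta$. Replace $\varphi\in\mathcal H$ by the smooth encoder $x\mapsto\alpha(x)e_{\varphi(x)}$, where the $e_i$ are coordinate vectors. Efficiencies change by $O(\eta)$, and $T$ becomes the linear map $e_i\mapsto e_{T(i)}$. Taking $\eta$ small shows that Theorem 3 also holds for smooth encoders with linear post-processing.

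## 3 Minimal Synthetic Examples

**Example 1 (A bias correction reverses the order).** When both labels occur, the Miller–Madow correction subtracts $(r'-1)/(2N)$ from the empirical mutual information, where $r'$ counts the observed outputs. Suppose that all these outputs have the same empirical label proportion. Merging them leaves the empirical information at zero and raises the corrected value by $(r'-1)/(2N)$.

**Example 2 (Lipschitz densities in four dimensions).** For $s=1$ and $d=4$, the two rates over all channels are $N^{-1/2}$ and $N^{-1/5}$. Error $\epsilon$ requires order $\epsilon^{-2}$ samples without the axioms and order $\epsilon^{-5}$ with them.

**Example 3 (Featurewise scores).** The experiments in [1] sum information over features. If $X_1$ is informative and $X_2$ is independent noise, the channel $(X_1,X_1)$ has featurewise efficiency $2$ at the population level. That failure is removed by using the joint information. The obstruction in Theorem 3 remains after this change.

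## 4 Discussion

Coherence matters when a representation is simplified after the data have been inspected. Theorem 3 shows that an estimator which improves substantially on the coherent rate can have its score raised by merging outputs. Theorem 2 also identifies when the axioms cost nothing: either $s\ge d$, or $r\lesssim N\rho_N$.

The richness of the channel class is essential. For $m$ channels listed in advance, medians over $O(\log(mN))$ subsamples make all the estimates accurate at once. Assigning to each channel the largest estimate among the listed channels it dominates then restores monotonicity. This only replaces $N$ by $N/\log(mN)$ in $\rho_N$.

We do not determine the sharp rate for linear encoders alone, or the Hölder rate when data processing is required only in expectation.

## 5 Conclusion

The axioms of interpretive efficiency are a substantial constraint on a computed score. They exclude distribution-free consistency. Under Hölder regularity they have the same effect on the minimax rate as replacing $s$ by $s/4$, and plug-in scores are rate-optimal among all rules that satisfy them.

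## A Proofs of Section 2.1

*Proof of Theorem 1.* We use random singular laws, in the spirit of [14]. Let $k_j=2^{j+1}$, and identify $\mathcal X$ with $\prod_{j\ge1}[k_j]$ by a Borel isomorphism.

Independently for each $j$, draw a uniform balanced colouring $\omega_j:[k_j]\to\{-1,1\}$. Given $\omega_j$, draw two perfect matchings of $[k_j]$:

- $\pi_j$, uniform among matchings whose pairs have opposite colours;
- $\pi_j'$, uniform among matchings whose pairs have equal colours.

Regard a matching as the map that sends each point to the smaller element of its pair.

Under $P_\omega$, let $Y$ be fair. Given $Y$, let the coordinates $X^j$ be independent and uniform on $\omega_j^{-1}(Y)$. Define
$$
\varphi_J(x)=\big(\pi_1(x^1),\dots,\pi_J(x^J),\pi'_{J+1}(x^{J+1}),\dots\big),
\qquad
\chi(x)=\limsup_j\omega_j(x^j),
$$
and $\varphi_\infty(x)=(\pi_j(x^j))_{j\ge1}$. Then $\chi(X)=Y$, the output $\varphi_\infty(X)$ is independent of $Y$, and $\chi=\chi\circ\varphi_J$ for every finite $J$.

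Condition on the labels $Y_1,\dots,Y_N$. The blocks formed by the $j$th matching and the points $X_1^j,\dots,X_N^j$ are independent across $j$. For either type of matching, the law of a block is invariant under permutations of $[k_j]$. These permutations act transitively on the configurations whose $N$ points lie in distinct pairs. The two block laws therefore agree conditionally on that event.

Under either law the event fails with probability at most $\binom N2\cdot4/k_j$. Hence the joint laws of the sample and the matching sequence, for $\varphi_J$ and for $\varphi_\infty$, differ in total variation by at most $\sum_{j>J}2N^2/k_j=N^22^{-J}$.

Averaging the assumed inequality over the construction gives
$$
\mathbb E\,\widehat E(\chi;D)\le\mathbb E\,\widehat E(\varphi_J;D)\le\mathbb E\,\widehat E(\varphi_\infty;D)+N^22^{-J}.
$$
Let $J\to\infty$. If the estimator were consistent at every $(P_\omega,\chi)$ and every $(P_\omega,\varphi_\infty)$, dominated convergence as $N\to\infty$ would give $1\le0$. ∎

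## B Proofs of Section 2.2

### B.1 Notation and auxiliary bounds

Put $a=s/d$ and $f=(f_+,f_-)$. For a channel $\varphi$, let $\nu$ be its output law when the input $U$ is uniform, and let $\Pi g=\mathbb E[g(U)\mid Z]$. The operator $\Pi$ and its adjoint are contractions in $L^2$ and in $L^\infty$. We have
$$
S_f(\varphi)=\int G(\Pi f)\,d\nu-G\Big(\int f\Big),
\qquad
G(p_+,p_-)=(p_++p_-)\,\psi\Big(\frac{p_+-p_-}{p_++p_-}\Big).
\tag{B.1}
$$
The second term is the first term for a constant channel, so error bounds need only be proved for the first. The function $G$ has bounded derivatives up to order four on $Q=[1/20,2B]^2$.

Let $K_J$ be the orthogonal projection onto piecewise polynomials of degree at most $s$ on $\lceil J^{1/d}\rceil^d$ equal cubes. Its kernel is $O(J)$ and vanishes unless both arguments lie in one cube. Taylor's theorem gives $\|g-K_Jg\|_\infty\le CJ^{-a}\|g\|_{C^s}$.

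From $n\asymp N$ observations form
$$
\hat f_{J,y}(x)=\frac1n\sum_i\mathbf 1\{Y_i=y\}K_J(x,X_i),
\qquad e_J=\hat f_J-K_Jf.
$$
Since $f$ is bounded, direct variance calculations give
$$
\mathbb E\langle g,e_J\rangle^2\le C\|g\|_2^2/N,
\qquad
\sup_x\mathbb E|e_J(x)|^2\le CJ/N.
\tag{B.2}
$$
For $J\le N/\log N$, Bernstein's inequality and a union bound over the $O(J)$ coefficients give
$$
\mathbb E\|e_J\|_\infty^p\le C_p(J\log N/N)^{p/2}\qquad(p\ge1).
\tag{B.3}
$$

Given estimates $\widehat S(\varphi)$ and $\widehat S_{\rm ref}$, define $\widehat E$ by clipping $\widehat S(\varphi)/\max(\widehat S_{\rm ref},\iota)$ to $[0,1]$. This preserves monotonicity in $\varphi$, and
$$
|\widehat E-E_P(\varphi)|\le\iota^{-1}\big(|\widehat S(\varphi)-S_P(\varphi)|+|\widehat S_{\rm ref}-S_P(\mathrm{id})|\big).
\tag{B.4}
$$

### B.2 The unconstrained upper bound

Split the sample into four nearly equal parts. From the first, compute $\hat f_{J_0}$ with $J_0=(N/\log N)^{1/(2a+1)}$. Let $\bar f$ be its nearest point, in the supremum norm, in a fixed finite $N^{-1}$-net contained in $\mathcal P_s$. Then $h=f-\bar f$ has bounded $C^s$ norm, and (B.3) gives
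$$
\mathbb E\|h\|_\infty^4\le C(\log N/N)^{4a/(2a+1)}\le C\rho_N.
$$

Condition on $\bar f$. Taylor's theorem gives
$$
\int G(\Pi f)\,d\nu=\int G(\Pi\bar f)\,d\nu+\Lambda_1(h)+\Lambda_2(h,h)+\Lambda_3(h,h,h)+O(\|h\|_\infty^4),
$$
where $\Lambda_q(g_1,\dots,g_q)=\frac1{q!}\int \nabla^qG(\Pi\bar f)[\Pi g_1,\dots,\Pi g_q]\,d\nu$ is symmetric and multilinear.

Set $J=\max(N,N^{2/(4a+1)})$ and $L=\sqrt{NJ}$. Then $N\le L\le J\le N^2$ and $J^{-2a}\le\sqrt J/N\le\rho_N$. Writing $h_j=K_jh$ and expanding by multilinearity,
$$
\begin{aligned}
\Lambda_2(h,h)&=\Lambda_2(h_J,\,2h-h_J)+\big[\Lambda_2(h-h_J,\,h-h_J)\big],\\
\Lambda_3(h,h,h)&=\Lambda_3(h_L,\,h_L,\,3h-2h_L)+3\Lambda_3(h_N,\,h_J-h_L,\,2h-h_L-h_J)\\
&\quad+\big[\Lambda_3(h-h_L,\,h-h_L,\,h+2h_L-3h_N)+3\Lambda_3(h_N,\,h-h_J,\,h-h_J)\big].
\end{aligned}
$$
The bracketed terms are $O(J^{-2a}+L^{-2a}N^{-a})=O(J^{-2a})$, and we discard them. In the remaining terms, including $\Lambda_1(h)$, an unprojected $h$ occurs only in the last argument. Replace it by $h_{J^2}$, at a further cost of $O(J^{-2a})$.

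In the $l$th argument of each term, estimate every $h_j$ by $\hat f_j-K_j\bar f$, using the $l$th of the three unused parts. To bound the error, replace the true arguments $g_l$ by their estimates $\hat g_l$ one at a time, from left to right.

The $l$th increment has the form $\langle W,\hat g_l-g_l\rangle$, with $W$ independent of the $l$th part. Let $j_i$ be the largest resolution in argument $i$. Independence, Jensen's inequality and the second bound in (B.2) give
$$
\mathbb E\|W\|_2^2\le C\int\prod_{i<l}\mathbb E|\Pi\hat g_i|^2\,d\nu\le C\prod_{i<l}\frac{j_i}N\le\frac{CJ}N.
$$
The last step holds because the resolutions before the final argument are $(J)$, $(L,L)$ or $(N,J)$.

By the first bound in (B.2), each increment has mean square at most $CJ/N^2$. Thus $S_P(\varphi)$ is estimated with risk $O(\rho_N)$, uniformly in $\varphi$. Take $\widehat S_{\rm ref}$ to be this estimate at $\varphi=\mathrm{id}$, and apply (B.4).

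### B.3 The coherent upper bound

Keep the same $\widehat S_{\rm ref}$. For any probability law $\widehat P$, Jensen's inequality gives $S_{\widehat P}(T\circ\varphi)\le S_{\widehat P}(\varphi)$. We use one of two choices of $\widehat P$.

*An undersmoothed density.* Take $J=N^{d/(s+d)}$. The estimate $\hat f_J$ has total mass one. By (B.3) with large $p$, it takes values in $Q$ with probability $1-O(1/N)$. On that event put $\widehat S=S_{\hat f_J}$, and otherwise put $\widehat S\equiv0$. On the same event, (B.1) gives
$$
\widehat S(\varphi)-S_P(\varphi)=\langle g_\varphi,\hat f_J-f\rangle+O(\|\hat f_J-f\|_2^2),
$$
where $g_\varphi$ is deterministic and uniformly bounded. By (B.2), the risk is
$$
O(J^{-a}+N^{-1/2}+J/N)=O\big(N^{-1/2}+N^{-s/(s+d)}\big).
$$

*The empirical law.* For $\varphi\in\Phi_r$, let $p$ be the law of $(Z,Y)$, and let $\hat p$ be the image of the empirical law under the channel. Write $\mu_z$ and $\hat\mu_z$ for the corresponding conditional label means. By (R1) and (R2), the $\mu_z$ lie in a fixed compact subset of $(-1,1)$. Hence
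$$
\sum_z\hat p_z\psi(\hat\mu_z)=\sum_z\hat p_z\big[\psi(\mu_z)+\psi'(\mu_z)(\hat\mu_z-\mu_z)\big]+O\Big(\sum_z\hat p_z(\hat\mu_z-\mu_z)^2\Big).
$$
The first sum on the right is an average of bounded independent variables with mean $\sum_zp_z\psi(\mu_z)$. By Pinsker's inequality and the chain rule, the sum in the remainder is at most $2\,\mathrm{KL}(\hat p\|p)$. Moreover,
$$
\mathbb E\,\mathrm{KL}(\hat p\|p)\le\sum_{z,y}\frac{\operatorname{Var}\hat p(z,y)}{p(z,y)}\le\frac{2r}N.
\tag{B.5}
$$
The risk is therefore $O(N^{-1/2}+r/N)$.

Choosing the better construction and applying (B.4) gives $O(\rho_N+\varepsilon_{N,r})$.

### B.4 The lower bounds

From now on $X$ is uniform, and a law is specified by $\theta(x)=\mathbb E[Y\mid X=x]$. Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $[0,\frac14]$ and $\frac12$ on $[\frac12,1]$. Put $\theta_0(x)=\vartheta(x_1)$. The constants $B$ and $\iota$ are chosen so that this law satisfies (R1)–(R3) strictly.

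For $k=\ell^d$, divide $A=\{x_1<\frac1{16}\}$ into congruent boxes $A_1,\dots,A_k$ by cutting each side into $\ell$ parts. Let $\beta$ be smooth and compactly supported in $(0,1)^d$, with $|\beta|\le1$. Let $\beta_i$ be its affine copy on $A_i$. For $\sigma\in\{-1,1\}^k$ define
$$
\theta_\sigma=\theta_0+\delta\sum_i\sigma_i\beta_i.
\tag{B.6}
$$
The resulting law $P_\sigma$ lies in $\mathcal P_s$ whenever $\delta k^{s/d}$ is small enough.

The bound $\rho_N$ follows from the classical arguments [9, 15], applied to the channel $\mathbf 1\{x_1\ge\frac12\}$. Its score is positive at $\theta_0$. It is unchanged by perturbations of integral zero supported in $\{x_1\le\frac12\}$. It therefore suffices to change the reference score by such a perturbation.

First perturb $\theta_0$ by $-cN^{-1/2}\vartheta''(x_1)$. The reference score changes by order $N^{-1/2}$, because
$$
-\int\psi'(\vartheta)\vartheta''=\int\psi''(\vartheta)(\vartheta')^2>0.
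$$
The Kullback–Leibler divergence between the sample laws is $O(c^2)$.

Next, if $4s<d$, use (B.6) with $\beta\ne0$ of integral zero, $k=\lceil N^{2/(4s+d)}\rceil^d$ and $\delta=ck^{-s/d}$. By strong convexity, every $\sigma$ raises the reference score by order $\delta^2\asymp N^{-4s/(4s+d)}$. For independent uniform $\sigma,\sigma'$, the mixture of the $P_\sigma^N$ satisfies, relative to the unperturbed sample law,
$$
1+\chi^2=\mathbb E\Big(1+\delta^2\sum_i\sigma_i\sigma_i'\int\beta_i^2\Big)^N\le\exp(N^2\delta^4/k)\le e^{c^4}.
$$

For small $c$, Le Cam's method applied to these two comparisons gives $\mathcal R_r\gtrsim\rho_N$ for every estimator.

For coherent estimators, this already suffices when $\varepsilon_{N,r}<C_0N^{-1/2}$. Otherwise we also apply Theorem 3, with $V=0$. This proves Theorem 2. ∎

## C Proofs of Section 2.3

### C.1 Proof of Theorem 3

Let $\gamma\in(0,\frac14)$ be a small constant, fixed at the end. Until then, implied constants do not depend on $\gamma$. We write $O_1(x)$ for a random variable whose expected absolute value is at most $Cx$.

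**Step 1: Parameters.** Let $k$ be the largest power of $2^d$ with $3k\le N\varepsilon_{N,r}$. Then
$$
k/N\asymp\varepsilon_{N,r},\qquad k/N\le k^{-s/d},\qquad 3k\le\min(r,N).
$$
Choose $C_0$ large enough, in terms of $\gamma$, that $k\ge\gamma^{-2}\sqrt N$. Put $\delta=\gamma k/N$. Let $M$ be the largest power of two not exceeding $(\gamma\delta)^{-1/2}$, and put $t=1/M$. Then
$$
\frac{N\delta^2}k=\gamma\delta\le t^2\le4\gamma\delta,
\qquad \delta\le t\le2\gamma,
\qquad \frac{M^2}k\le\gamma^2,
\qquad \gamma\delta\ge N^{-1/2}.
\tag{C.1}
$$
Use the laws $P_\sigma$ of (B.6), with $0\le\beta\le1$ and $\int\beta=\frac12$. They belong to $\mathcal P_s$ for small $\gamma$. Write $S_\sigma$ and $E_\sigma$ for their scores and efficiencies.

**Step 2: Channels.** Divide $\{\frac1{16}\le x_1<\frac18\}$ into equal slabs $A'_1,\dots,A'_M$, and let $R=\{x_1\ge\frac12\}$. Put $c_j=1+jt$ and $\mathcal B_j=[c_j-t,c_j)$ for $1\le j\le M$.

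For $u\in[1,2]^k$ and $\xi\in[-1,1]^M$, define a channel $\varphi_{u,\xi}$ with outputs $0,1,\dots,k,1^*,\dots,M^*$:

- A point of $A_i$ is sent to $i$, and a point of $A'_j$ is sent to $j^*$.
- A point of $R$ is sent to $i$ with probability $u_i/(8k)$ and to $j^*$ with probability $(c_j+t\xi_j)/(8M)$. These probabilities sum to at most $5/8$.
- In all other cases the output is $0$.

There are $k+M+1\le3k$ outputs.

For $v\in[1,2)^k$, let $T_v$ send $i$ to $j^*$ when $v_i\in\mathcal B_j$, and let it fix the other outputs. Comparing the output probabilities on $R$ shows that
$$
T_v\circ\varphi_{u,\xi}=T_v\circ\varphi_{v,\xi'}
\quad\text{if}\quad\xi'=\xi+\Delta,
\qquad
\Delta_j=\frac{M^2}k\sum_{i:\,v_i\in\mathcal B_j}(u_i-v_i).
\tag{C.2}
$$
The variables $\xi_j$ will hide the dependence of the merged channel on $u$.

**Step 3: Two explanations of one sample.** Draw $v$ uniformly from $[1,2)^k$. Set $\sigma_i=\operatorname{sign}(v_i-\frac32)$, and draw $D\sim P_\sigma^N$. Let $m_i=\mathbb E[\sigma_i\mid D]$.

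The likelihood factorizes over the boxes. Given $D$, the $v_i$ are therefore independent, with density $1-m_i$ on $[1,\frac32)$ and $1+m_i$ on $[\frac32,2)$. Define
$$
u_i=v_i-m_i\min(v_i-1,\,2-v_i).
\tag{C.3}
$$
Then $u_i-1$ is the posterior distribution function of $v_i$, evaluated at $v_i$. Hence $u$ is uniform on $[1,2]^k$ and independent of $D$.

Draw $\sigma'$ from the posterior law of $\sigma$ given $D$, conditionally independently of $v$. Then $(\sigma',D)$ has the same law as $(\sigma,D)$, and $u$ is independent of $(\sigma',D)$.

**Step 4: The displacement is small.** Let $\mathbf X=(X_1,\dots,X_N)$, which is independent of $v$. Let $N_i$ count the sample points in $A_i$, and put $\lambda_i=\mathbb E[m_i^2\mid\mathbf X]$.

Given $\mathbf X$, Pinsker's inequality bounds $\lambda_i/2$ by the mutual information between $\sigma_i$ and the labels in $A_i$. Each such label has divergence at most $\delta^2$ from a fair sign, so this information is at most $N_i\delta^2$. Thus $\lambda_i\le2N_i\delta^2$.

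Given $(\mathbf X,v)$, the $m_i$ are independent. Since $\theta_0=0$ on $A$, reversing $\sigma_i$ reverses $m_i$ in law. Together with $\mathbb E[\sigma_im_i\mid\mathbf X]=\lambda_i$, this gives
$$
\mathbb E[m_i^2\mid\mathbf X,v]=\lambda_i,
\qquad
\mathbb E[m_i\mid\mathbf X,v]=\sigma_i\lambda_i.
$$
We have $\mathbb EN_i=N/(16k)$, and $\mathbb EN_iN_l\le(N/(16k))^2$ for $i\ne l$. By (C.1),
$$
\mathbb E[m_i^2\mid v]\le t^2,
\qquad
\big|\mathbb E[m_im_l\mid v]\big|\le t^4\quad(i\ne l).
\tag{C.4}
$$
Two distinct coordinates of $v$ fall in the same bin with probability $t$. Expanding the squares in (C.2) and using (C.3) therefore gives
$$
\mathbb E\|\Delta\|_2^2\le\frac{M^4}{4k^2}\big(kt^2+k^2t^5\big)=\frac14\Big(\frac{M^2}k+t\Big)\le\gamma.
\tag{C.5}
$$

**Step 5: The ordered coupling.** Let $q(x)=\cos^2(\pi x/2)\mathbf 1\{|x|\le1\}$, the density familiar from van Trees bounds. Since $\int((\sqrt q)')^2=\pi^2/4$, we have $\|\sqrt q-\sqrt{q(\cdot-y)}\|_2^2\le\pi^2y^2/4$. Squared Hellinger distance is subadditive over products. Thus $q^{\otimes M}$ and its translate by $\Delta$ differ in total variation by at most $\frac\pi2\|\Delta\|_2$.

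Given $(v,D,\sigma')$, use a maximal coupling to draw $\xi$ and $\xi'$, each with conditional law $q^{\otimes M}$, so that by (C.5)
$$
\Pr(\xi'\ne\xi+\Delta)\le2\sqrt\gamma.
$$
Define
$$
\varphi=\varphi_{u,\xi},\qquad\varphi'=T_v\circ\varphi_{v,\xi'}.
$$
By (C.2), $\varphi'=T_v\circ\varphi$ with probability at least $1-2\sqrt\gamma$.

Each of $\xi$ and $\xi'$, taken separately, is independent of $(v,D,\sigma')$. Step 3 then gives the exact conditional laws
$$
D\mid(\sigma',\varphi)\sim P_{\sigma'}^N,
\qquad
D\mid(\sigma,\varphi')\sim P_\sigma^N.
\tag{C.6}
$$
Each pair is therefore distributed as a law and a channel chosen before the sample is drawn.

**Step 6: The coarser channel has the larger target.** Put $b(x)=x/(2(1+x))$ and $g=\psi'\circ b$. The function $g$ is Lipschitz and strictly increasing on $[1,2]$, so
$$
\kappa=\int_1^2\operatorname{sign}(x-\tfrac32)\,g(x)\,dx>0.
$$
Under $P_\sigma$, output $i$ of $\varphi$ has probability $(1+u_i)/(16k)$ and label mean
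$$
b(u_i)+\frac{\delta\sigma_i}{2(1+u_i)}.
$$
Output $j^*$ has label mean $b(c_j+t\xi_j)$. The probabilities and means of the outputs $j^*$ and $0$ do not depend on $\sigma$. All the means lie in $[-\frac12,\frac12]$.

Changing one sign changes each of $\psi(\int\theta_\sigma)$ and $S_\sigma(\mathrm{id})$ by $O(\delta/k)$. By the Efron–Stein inequality, both have variance $O(\delta^2/k)$. Their values at $\sigma$ and at $\sigma'$ consequently differ by $O_1(\delta k^{-1/2})=O_1(\gamma\delta)$.

Taylor's theorem now gives
$$
S_\sigma(\varphi)-S_{\sigma'}(\varphi)=\frac\delta{32k}\sum_i(\sigma_i-\sigma_i')\,g(u_i)+O_1(\gamma\delta).
$$
Because $\sigma'$ is uniform and independent of $u$, we have $k^{-1}\sum_i\sigma_i'g(u_i)=O_1(k^{-1/2})$. On the other hand, (C.3) and (C.4) give
$$
\frac1k\sum_i\sigma_ig(u_i)=\frac1k\sum_i\sigma_ig(v_i)+O_1(t)=\kappa+O_1(t+k^{-1/2}).
$$
It follows that
$$
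S_\sigma(\varphi)-S_{\sigma'}(\varphi)=\kappa\delta/32+O_1(\gamma\delta).
$$

Merging a group of outputs lowers the score by at most a constant times their probability-weighted squared deviation from any fixed mean. For the group sent to $j^*$, take that mean to be $b(c_j)$. Output $i$ deviates from it by $O(|m_i|+t+\delta)$, and output $j^*$ by $O(t)$. Hence
$$
0\le S_\sigma(\varphi)-S_\sigma(T_v\circ\varphi)\le C\Big(t^2+\frac1k\sum_im_i^2\Big)=O_1(\gamma\delta).
$$
Combining the last two displays,
$$
S_\sigma(T_v\circ\varphi)-S_{\sigma'}(\varphi)=\kappa\delta/32+O_1(\gamma\delta).
\tag{C.7}
$$
The two reference scores lie in $[\iota,C]$ and differ by $O_1(\gamma\delta)$. So there is a constant $c_1>0$, independent of $\gamma$, with
$$
E_\sigma(T_v\circ\varphi)-E_{\sigma'}(\varphi)\ge c_1\delta+O_1(\gamma\delta).
\tag{C.8}
$$

**Step 7: Deterministic channels.** The sets $A_i$, $A'_j$ and $R$ are unions of cells of the grid defining $\mathcal H$, and $R$ contains at least $N^4/4$ cells. Give each cell of $R$ an independent output, drawn from the distribution that $\varphi$ uses on $R$. This produces $\tilde\varphi\in\mathcal H$.

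On the event $\{\xi'=\xi+\Delta\}$, set $\tilde\varphi'=T_v\circ\tilde\varphi$. Off this event, obtain $\tilde\varphi'$ from $\varphi'$ by the same sampling procedure. Given all the earlier variables, the law of $\tilde\varphi$ depends only on $\varphi$, and the law of $\tilde\varphi'$ depends only on $\varphi'$. Thus (C.6) also holds for the new channels.

Since $\theta_\sigma$ is constant on $R$, the scores depend on the sampled outputs only through their frequencies. These differ from their probabilities by $O_1(\sqrt{k/N^4})$ in $\ell^1$. The gradient of $G$ is bounded on the cone $|p_+-p_-|\le(p_++p_-)/2$. Scores and efficiencies therefore change by $O_1(N^{-3/2})=O_1(\gamma\delta)$.

**Step 8: Conclusion.** Fix $\gamma$ small enough. By (C.8), Step 7 and Markov's inequality, with probability at least $\frac12$ we have both
$$
\tilde\varphi'=T_v\circ\tilde\varphi
\qquad\text{and}\qquad
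E_\sigma(\tilde\varphi')-E_{\sigma'}(\tilde\varphi)\ge c_1\delta/2.
$$
On this event,
$$
\frac{c_1\delta}2\le\big|\widehat E(\tilde\varphi';D)-E_\sigma(\tilde\varphi')\big|+V(D)+\big|\widehat E(\tilde\varphi;D)-E_{\sigma'}(\tilde\varphi)\big|.
$$
The right side is always nonnegative, so its expectation is at least $c_1\delta/4$. By (C.6), each error term has expectation at most the worst-case risk for a fixed law and a fixed channel in $\mathcal H$. Likewise, $\mathbb EV(D)\le\sup_P\mathbb E_PV(D)$. Since $\delta\asymp\varepsilon_{N,r}$, the theorem follows. ∎

### C.2 Proof of Corollary 1

The inequality $k/N\le k^{-s/d}$ was used only to place $P_\sigma$ in $\mathcal P_s$. Without smoothness, take $k$ to be the largest power of $2^d$ with $3k\le\min(r,N)$. Repeat the proof with (C.7) in place of (C.8). This gives the lower bound $c\min(1,r/N)$.

For the upper bound, let $\imath(z,y)=\log p(y\mid z)-\log p(y)$. Because $Y$ is binary, the second moment of $\imath$ is bounded by an absolute constant. The empirical plug-in satisfies
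$$
I_{\hat p}-I_p=\sum_{z,y}(\hat p-p)\,\imath+\mathrm{KL}(\hat p\|p)-\mathrm{KL}(\hat p_Z\|p_Z)-\mathrm{KL}(\hat p_Y\|p_Y).
$$
Each marginal divergence is at most the joint divergence, so the last three terms together have absolute value at most $\mathrm{KL}(\hat p\|p)$. By (B.5), which holds for every law, the risk is $O(N^{-1/2}+r/N)$. This is $O(r/N)$ because $r\ge C_0\sqrt N$. The risk is also at most $\log2$, which completes the proof. ∎
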